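# Exact Error Exponents for Shadow Function Sampling of Regenerative Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract—** The shadow function sampling criterion of Kontoyiannis, Lastras-Montaño and Meyn accepts an MCMC estimate only when the average of a known zero-mean function is within $u$ of zero. We study the exponential rate $I(\epsilon)$ of the probability of accepting an estimate that is too large by $\epsilon$, for fixed $u$ and small $\epsilon$. The chain is aperiodic and positive Harris with a one-step minorization. The shadow function is bounded below, dominates the integrand and has small sublevel sets. No rate of ergodicity is assumed. If the asymptotic variance $\sigma^2$ is positive and finite, then from almost every initial state $\liminf I(\epsilon)/\epsilon^2=1/(2\sigma^2+u/s_2)$, where $s_2$ is a tail constant of one regeneration tour. A companion formula covers exponents of order $\epsilon^q$, $q>2$. For a single queue with bounded increments, the quadratic function used in the original experiments has exponent zero for all $\epsilon<u$, and there is a phase transition at the cubic function. Under geometric or polynomial drift conditions we find the best possible power of $\epsilon$ and leading constant, and we construct chains that attain them.

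## I. INTRODUCTION

Suppose the mean $\pi(F)$ of a function $F$ is to be found by running a Markov chain $\mathbf\Phi=\{\Phi_i\}$ with kernel $P$ and stationary distribution $\pi$, and reporting
$$\Gamma_n(F):=\frac1n\sum_{i=0}^{n-1}F(\Phi_i).$$
If the central limit theorem holds with variance $\sigma^2$, one might hope that the probability of overshooting by a small $\epsilon$ is about $\exp(-n\epsilon^2/2\sigma^2)$. For unbounded $F$ this can be far from true. Even for the mean of a stable queue, the probability decays more slowly than every exponential [2], [3], [8].

Kontoyiannis, Lastras-Montaño and Meyn [6] proposed a remedy. From a Lyapunov function $V$ they form the zero-mean *shadow function* $\mathcal D=V-PV$, and they accept the estimate only if $|\Gamma_n(\mathcal D)|\le u$ and $\Phi_{n-1}$ lies in a fixed set $B$. The error event becomes
$$\mathcal E_n:=\{\Gamma_n(F)\ge\pi(F)+\epsilon,\ \ |\Gamma_n(\mathcal D)|\le u,\ \ \Phi_{n-1}\in B\}.\tag{1}$$
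For geometrically ergodic chains with $F^2=O(V)$, they bound its probability exponentially, with an exponent of order $\epsilon^4$ [6, Theorem 3.1].

Two later works are closest to ours. Kontoyiannis and Meyn [7] treat independent samples. They express the exponent as a Legendre transform, and give bounds of order $\epsilon^2$ when $u=O(\epsilon)$. Wintenberger [13] proves a self-normalized inequality for geometrically ergodic chains with a one-step minorization. His normalizing term is $O(n)$ on the event (1), so his inequality yields an exponent of order $\epsilon^2$, with a constant that comes from a coupling argument. Related work includes exponential bounds for control variates [8] and self-normalized large deviations [4], [12].

Here we determine how far such bounds can be improved for small errors. Let $I(\epsilon)$ be the exponential decay rate of the probability of (1). In Section II we show, under assumptions (A1)–(A3) below and with $0<\sigma^2<\infty$, that from almost every initial state
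$$\liminf_{\epsilon\downarrow0}\frac{I(\epsilon)}{\epsilon^2}=\frac1{2\sigma^2+u/s_2}.\tag{2}$$
The first term in the denominator accounts for ordinary fluctuations. The second accounts for rare, long excursions that bias the estimate and still pass the test. There is a similar formula for each power $\epsilon^q$, $q>2$. Geometric ergodicity is not needed: a second moment condition on one tour already ensures that some shadow function has $s_2=\infty$. Nor does it remove the second term, which can be positive for a reversible Doeblin chain satisfying all the hypotheses of [6, Theorem 3.1].

In Section III we evaluate the formulas, first for the queue simulated in [6] and then under general drift conditions.

The proofs use splitting [1], [11] and the regenerative approach to large deviations of Ney and Nummelin [10]. The main step is to separate the Gaussian contribution from that of the large tours without losing a constant factor in either.

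Our results are asymptotic, with $n\to\infty$ first and then $\epsilon\downarrow0$, so they do not replace computable finite-$n$ bounds. We also require a minorization in one step, whereas [6] allows several.

## II. THE EXPONENT OF A GENERAL CHAIN

We write $\mathsf P_x,\mathsf E_x$ for the chain started at $x\in\mathsf X$, and $\widetilde F=F-\pi(F)$. The letter $C$ denotes finite positive constants that may change from line to line.

**(A1)** $\mathbf\Phi$ is aperiodic and positive Harris recurrent, and $P(x,\cdot)\ge a(x)\varrho(\cdot)$ for a probability measure $\varrho$ and a function $a:\mathsf X\to[0,1]$ with $\pi(a)>0$.

At each step the split chain *regenerates* with probability $a(\Phi_i)$, in which case $\Phi_{i+1}$ is drawn from $\varrho$ and begins a new tour. Let $T$ be the length of the first tour, and put
$$Y=\sum_{i<T}\widetilde F(\Phi_i),\qquad D=\sum_{i<T}\mathcal D(\Phi_i),\qquad W=\sum_{i<T}\big(1+|\mathcal D(\Phi_i)|\big).$$
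The later tours are i.i.d., with the law $\mathbb P$ of a tour started from $\varrho$. Their length is aperiodic, with finite mean $\tau$, and
$$\mathbb E\sum_{i<T}f(\Phi_i)=\tau\,\pi(f)\tag{3}$$
for nonnegative or integrable $f$; see [9], [11]. The asymptotic variance is $\sigma^2=\mathbb E[Y^2]/\tau$. We exclude the degenerate case $\sigma^2=0$ throughout.

**(A2)** $\pi(\mathcal D)=0$, $\mathcal D\ge-b$ for some $b\ge0$, and $|F|\le C(1+|\mathcal D|)$. For each $v$ there is an $N$ with $\inf_{\{x:\,\mathcal D(x)\le v\}}\mathsf P_x\{T\le N\}>0$.

**(A3)** $\pi(B)>0$, and $\inf_{x\in B}\mathsf P_x\{W\le N\}>0$ for some $N$.

The last part of (A2) holds if the sublevel sets of $\mathcal D$ are small. Indeed, if $P^j(x,\cdot)\ge\nu$ on such a set, with $\nu\neq0$, choose $k$ with $\nu P^ka>0$; then $\mathsf P_x\{T\le j+k+1\}\ge\nu P^ka$. Sets satisfying (A3) always exist, because $\{x:\mathsf P_x\{W\le N\}\ge1/2\}$ increases to $\mathsf X$.

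### A. A General Formula

Fix $u>0$. We let $I(\epsilon)$ stand for either the lower or the upper limit of $-n^{-1}\log\mathsf P_x(\mathcal E_n)$ as $n\to\infty$. Every statement below holds for both.

For $q\ge2$ let $q'=q/(q-1)$. For $y,w>0$ put
$$G(y,w)=\mathbb P\{Y\ge y,\ W\le w\},\qquad t=\frac yw,\qquad r=\frac{y^q}{w^{q-1}}=t^qw,$$
and define
$$s_q=\liminf_{t\to0,\ r\to\infty}\frac{-\log[w\,G(y,w)]}{r},\qquad
\bar s_q=\limsup_{t\to0}\ \liminf_{w\to\infty}\frac{-\log G(tw,w)}{t^qw}.$$
Then $s_q\le\bar s_q$. If $\mathbb E|Y|^{q'}<\infty$, Markov's inequality gives
$$w\,G(y,w)\le Cr^{-1/(q-1)},\tag{4}$$
so $s_q\ge0$. For $s\in[0,\infty]$ let
$$K_2(s)=\frac1{2\sigma^2+u/s},\qquad K_q(s)=\frac s{u^{q-1}}\quad(q>2).$$

**Theorem 2.1:** *Assume (A1)–(A3). Let $q\ge2$ and suppose $\mathbb E|Y|^{q'}<\infty$. For $\pi$-almost every $x$, and for every $x$ with $a(x)=1$,*
$$\liminf_{\epsilon\downarrow0}\frac{I(\epsilon)}{\epsilon^q}=K_q(s_q),\qquad
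\limsup_{\epsilon\downarrow0}\frac{I(\epsilon)}{\epsilon^q}\le K_q(\bar s_q).$$
*In particular, $I(\epsilon)/\epsilon^q\to K_q(s_q)$ when $s_q=\bar s_q$.*

*Remarks.*

1) The proof shows, without any moment assumption, that $\limsup I(\epsilon)/\epsilon^2\le1/(2\sigma^2)$. So for fixed $u$, no shadow function satisfying (A2) beats the Gaussian exponent to leading order. The exponent has order $\epsilon^2$ if and only if $\sigma^2<\infty$ and $s_2>0$. When $\sigma^2<\infty$, we have $I(\epsilon)\sim\epsilon^2/2\sigma^2$ if and only if $s_2=\infty$.

2) The definition of $s_q$ can be read as follows. The test tolerates about $u/w$ tours of size $w$ per unit time. If each contributes $y$, they create a bias $ut$, at a relative entropy cost of about $(u/w)\log[1/(wG)]$.

3) The case $a\equiv1$ is that of independent samples, as in [7].

Throughout the proofs, $\theta\in(0,1)$ and $\eta=\theta^{q'}$. We repeatedly use the identity
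$$\sup_{z>0}\,(zy-cz^{q'}w)=L(c)\,\frac{y^q}{w^{q-1}},\qquad L(c):=\frac{(cq')^{1-q}}q,\tag{5}$$
in which the maximizer is $z=(y/(cq'w))^{q-1}$. We need three lemmas.

**Lemma 2.2:** *For each $v$, the number of visits to $\{\mathcal D\le v\}$ before time $T$ has a geometric tail, uniformly in the initial state. For each $\zeta>0$ there is a $C$ with*
$$\mathbb P\{W\ge w,\ T\ge\zeta W\}\le Ce^{-w/C},\qquad w>0.$$

PROOF. By (A2), after each visit the tour ends within $N$ steps with probability bounded away from zero. Applying this at every $N$th visit proves the first claim. If $T\ge\zeta W$ and $W\ge w$, then at least $T/2\ge\zeta w/2$ states of the tour lie in $\{\mathcal D\le2/\zeta\}$. This gives the second claim. $\square$

**Lemma 2.3:** *Suppose $|\xi|\le C(1+|\mathcal D|)$ and $\mathbb E\exp\sum_{i<T}\xi(\Phi_i)\le1$. For $\pi$-almost every $x$, and whenever $a(x)=1$,*
$$\sup_n\mathsf E_x\big[e^{n\Gamma_n(\xi)};\ \Phi_{n-1}\in B\big]<\infty.$$

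PROOF. Let $Z_n=n\Gamma_n(\xi)$ and $g(x)=\mathsf E_xe^{Z_T}$. For every $k$ we have $\mathbb E[e^{Z_k}g(\Phi_k);k<T]\le1$, so (3) shows that $g$ is finite $\pi$-a.e. It is also finite where $a=1$.

Sampled at the ends of tours, $e^{Z_n}$ is a nonnegative supermartingale. Let $T_n$ be the first time $\ge n$ at which a tour begins. Optional stopping gives $\mathsf E_xe^{Z_{T_n}}\le g(x)$. By (A3), given $\Phi_0,\dots,\Phi_{n-1}$ with $\Phi_{n-1}\in B$, we have $Z_{T_n}\ge Z_n-C$ with probability at least $1/C$. Hence the expectation in the lemma is at most $Ce^Cg(x)$. $\square$

**Lemma 2.4:** *If $L(c)<s_q$, there are positive constants $\zeta,\theta_0,z_0,C$ such that*
$$\mathbb P\{\theta Y-c\eta W\ge z\}\le C\eta\,e^{-(1+\zeta)z},\qquad\theta\le\theta_0,\ z\ge z_0.$$

PROOF. Choose $c_1<c$ and $\zeta>0$ with $(1+\zeta)L(c_1)<s_q$. Choose $M\ge c$ with $L(c_1)M^{q-1}\ge1$. For $z\ge c$ and $j\ge1$ put
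$$y_j=z+c(j-1),\qquad w_j=\max\{j,\ y_j/M\}.$$
Splitting the event according to $j-1<\eta W\le j$ bounds its probability by $\sum_jG(y_j/\theta,w_j/\eta)$.

We have $c\le y_j/w_j\le M$. The $j$th term therefore has $t\le M\theta^{q'-1}$ and $r=y_j^q/w_j^{q-1}\ge c^{q-1}z$. For small $\theta$ and large $z$, uniformly in $j$, the definition of $s_q$ bounds this term by $\eta\exp\{-(1+\zeta)L(c_1)r\}$. Moreover,
$$L(c_1)r\ge y_j-c_1j=z-c+(c-c_1)j.$$
This follows from (5) when $w_j=j$, and from the choice of $M$ otherwise. Summing over $j$ completes the proof. $\square$

PROOF OF THEOREM 2.1. The first two steps bound $I$ from below, and the last two bound it from above.

*Step 1: The generating function of a tour.* Suppose $s_q>0$, since otherwise the lower bound is trivial. Let $\kappa_0=\sigma^2/2$ if $q=2$, and $\kappa_0=0$ if $q>2$. Fix $\kappa>\kappa_0$ and $c$ with $L(c)<s_q$, and set
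$$Z=\theta Y-\eta(cD+\kappa T),\qquad\phi(z)=e^z-1-z.$$
We claim that
$$\eta^{-1}\mathbb E\phi(Z)\to\tau\kappa_0\qquad\text{as }\theta\downarrow0.\tag{6}$$

Fix a large $z$. Since $1<q'\le2$, on $\{Z\le z\}$ we have
$$\phi(Z)\le C_z\min\{Z^2,|Z|\}\le C_z'\,\eta\,(|Y|^{q'}+W).$$
Pointwise, $\phi(Z)/\eta$ tends to $Y^2/2$ if $q=2$ and to $0$ if $q>2$. By dominated convergence, $\eta^{-1}\mathbb E[\phi(Z);Z\le z]\to\tau\kappa_0$.

On $\{Z>z\}$ we use $0\le\phi(Z)\le e^Z$. Choose $c'<c$ with $L(c')<s_q$. Since $D\ge W-(2b+1)T$, there is a $\zeta'>0$ such that $Z\le\theta Y-c'\eta W$ on $\{T<\zeta'W\}$. By Lemma 2.4, this event contributes at most $C\eta e^{-\zeta z}$ to $\mathbb E[e^Z;Z>z]$. On $\{T\ge\zeta'W\}$ we use $Z\le C\theta W$. By Lemma 2.2, the contribution of this event is exponentially small in $1/\theta$. Letting $\theta\downarrow0$ and then $z\to\infty$ proves (6).

Since $\mathbb EY=\mathbb ED=0$, for all small $\theta$ we obtain
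$$\mathbb Ee^Z=1+\eta\tau(\kappa_0-\kappa+o(1))<1.$$

*Step 2: The Chernoff bound.* Apply Lemma 2.3 to $\xi=\theta\widetilde F-\eta(c\mathcal D+\kappa)$. We use only rational $\theta,c,\kappa$, so that one null set serves for all of them. On $\mathcal E_n$ we have $\Gamma_n(\xi)\ge\theta\epsilon-(cu+\kappa)\theta^{q'}$, and so this quantity is a lower bound for $I(\epsilon)$.

For small $\epsilon$ the maximizing $\theta$ is small, and (5) gives $I(\epsilon)\ge L(cu+\kappa)\epsilon^q$. As $\kappa\downarrow\kappa_0$ and $L(c)\uparrow s_q$, the constant tends to $K_q(s_q)$.

*Step 3: A change of measure.* Let $\mathbb Q$ be a law for tours whose density $f$ with respect to $\mathbb P$ is bounded away from zero and infinity. We claim that
$$\mathbb E_{\mathbb Q}Y>\epsilon\,\mathbb E_{\mathbb Q}T\ \text{ and }\ |\mathbb E_{\mathbb Q}D|<u\,\mathbb E_{\mathbb Q}T
\quad\Longrightarrow\quad I(\epsilon)\le\frac{H(\mathbb Q\|\mathbb P)}{\mathbb E_{\mathbb Q}T},\tag{7}$$
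where $H(\mathbb Q\|\mathbb P)=\mathbb E[f\log f]$.

To see this, draw all tours after the first from $\mathbb Q$. By the law of large numbers, the two inequalities in (1) then hold with probability tending to one. By the renewal theorem, the probability of $\{\Phi_{n-1}\in B\}$ has a positive limit. The log-likelihood ratio of the tours begun before time $n$, divided by $n$, converges almost surely to $H(\mathbb Q\|\mathbb P)/\mathbb E_{\mathbb Q}T$. Changing back to $\mathsf P_x$ proves (7).

*Step 4: The choice of $\mathbb Q$.* Let $h$ be a bounded function of the tour with $\mathbb Eh=0$. First take $f=1+th$ with $t\downarrow0$, assuming $\mathbb E[hY]>0$. Then $H(\mathbb Q\|\mathbb P)\sim t^2\mathbb E[h^2]/2$, and (7) gives
$$\limsup_{\epsilon\downarrow0}\frac{I(\epsilon)}{\epsilon^2}\le\frac{\tau\,\mathbb E[h^2]}{2(\mathbb E[hY])^2}.$$
The infimum over $h$ is $1/(2\sigma^2)$, also when $\sigma^2=\infty$. This proves the bound in Remark 1. It also settles each of the two upper bounds in the theorem when its tail constant is infinite, since $K_q(\infty)=\infty$ for $q>2$.

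Now fix $0<s<\infty$, and suppose we have a sequence of pairs $(y,w)$ along which
$$t\to0,\qquad r\to\infty,\qquad w\,G\ge e^{-sr},\tag{8}$$
where $G=G(y,w)$. Let $E=\{Y\ge y,\ W\le w\}$, fix $0<u_0<u$, and take
$$f=f_0+\frac mG\,\mathbb I_E,\qquad f_0=(1-m)(1+th),\qquad m=\frac{u_0\tau}w.$$
If $q>2$ we take $h=0$. By (4), $G=o(m)$. Also $m=u_0\tau t^q/r=o(t^q)$.

By (8), $G\ge e^{-o(w)}$. For each $\zeta>0$, Lemma 2.2 shows that $\mathbb P\{T\ge\zeta w,\ W\le w\}$ is exponentially small in $w$. Since $T\le w$ on $E$, it follows that $\mathbb E[T\mid E]=o(w)$. Using also $|D|\le w$ and $Y\ge y$ on $E$, we get
$$\mathbb E_{\mathbb Q}T\to\tau,\qquad|\mathbb E_{\mathbb Q}D|\le u_0\tau+o(1),\qquad
\mathbb E_{\mathbb Q}Y\ge t\big(\mathbb E[hY]+u_0\tau+o(1)\big).$$
Eventually $1/2\le f_0\le2$, and therefore
$$\begin{aligned}H(\mathbb Q\|\mathbb P)&\le\mathbb E[f_0\log f_0]+O(G)+(m+2G)\log(2+m/G)\\&\le t^q\big(\tfrac12\mathbb E[h^2]+u_0\tau s+o(1)\big).\end{aligned}$$
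So for any $0<\lambda<\mathbb E[hY]/\tau+u_0$, (7) gives, along the sequence,
$$\limsup\frac{I(\lambda t)}{(\lambda t)^q}\le\frac{\mathbb E[h^2]/(2\tau)+u_0s}{\lambda^q}.\tag{9}$$
Let $\lambda$ approach its upper limit and let $u_0\uparrow u$. If $q=2$, also let $h\to2sY$ in $L^2(\mathbb P)$. The right side of (9) then tends to $K_q(s)$.

For every $s>s_q$ there is a sequence satisfying (8), which proves the first assertion. If $s>\bar s_q$, then *every* sequence $t\to0$ can be completed to one satisfying (8), by taking each $w$ suitably large. This proves the second. $\square$

### B. The Gaussian Exponent Without Geometric Ergodicity

The ceiling in Remark 1 can be reached under a condition close to that of the central limit theorem.

**Theorem 2.5:** *Assume (A1) and $\mathbb E\big[\big(\sum_{i<T}(1+|F(\Phi_i)|)\big)^2\big]<\infty$. On an absorbing set of full measure there is a function $V$ such that $\mathcal D=V-PV$ satisfies (A2) and $s_2=\infty$. Hence $I(\epsilon)\sim\epsilon^2/2\sigma^2$ for each $u>0$, each $B$ satisfying (A3), and $\pi$-almost every $x$.*

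PROOF. Let $f=1+|\widetilde F|$, $\Sigma=\sum_{i<T}f(\Phi_i)$ and $R(x)=\mathsf E_x\Sigma$. By (3) and the Markov property, $\pi(fR)\le\mathbb E[\Sigma^2]/\tau<\infty$. So there is a continuous function $\omega\ge1$, increasing to infinity, such that $g=fR\,\omega(R)$ is $\pi$-integrable.

Put $\mathcal D=g-\pi(g)$ and $V(x)=\mathsf E_xD$. These are defined on the set where $\mathsf E_x\sum_{i<T}g(\Phi_i)<\infty$, which is absorbing and has full measure. Since $\varrho(V)=0$, we have $V-PV=\mathcal D$. The function $R$, and hence $\mathsf E_xT$, is bounded on sublevel sets of $\mathcal D$. Together with $f\le g\le C(1+|\mathcal D|)$, this gives (A2).

Let $\Sigma_v$ be the part of $\Sigma$ collected in $\{R\le v\}$. Its summands are at most $v$, and its mean is at most $v$ from every initial state. As in Khas'minskii's lemma, repeated use of Markov's inequality and the strong Markov property gives $\mathsf P_x\{\Sigma_v\ge3vj\}\le2^{-j}$ for integers $j\geq 0$.

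On $\{W\le w\}$ we have $\Sigma-\Sigma_v\le Cw/(v\omega(v))$. Choose $v$ so that this bound equals $y/2$. Then $v=o(w/y)$ as $y/w\to0$. Restarting the chain when the partial sums of $\Sigma_v$ first reach $y/4$, we obtain
$$G(y,w)\le\mathbb P\{\Sigma_v\ge y/2\}\le C\,\mathbb P\{\Sigma\ge y/4\}\,2^{-y/(12v)}\le Cy^{-2}\,2^{-y/(12v)}.$$
Here $w/y^2=1/r$ and $(y/v)/r\to\infty$. Thus $s_2=\infty$, and Theorem 2.1 applies. $\square$

This is an existence result. The next section treats shadow functions that can be written down.

## III. QUEUES AND DRIFT CONDITIONS

### A. The Simple Queue

Consider the queue of [6, Section III-A],
$$\Phi_{k+1}=[\Phi_k-S_{k+1}]_++A_{k+1},\qquad\Phi_0=0.$$
The arrivals and services form independent i.i.d. sequences of bounded nonnegative variables, with means $\alpha<\mu$ and with $\Pr\{A_1>S_1\}>0$. Let $F(x)=x$, and let $B$ be bounded with $\pi(B)>0$. For $p\ge2$ take
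$$J_p(x)=\frac{x^p}{p(\mu-\alpha)},\qquad\mathcal D=J_p-PJ_p.$$
Finally, let $\Lambda=-\log\min_\vartheta\mathsf Ee^{\vartheta(A_1-S_1)}$, which is positive and finite.

**Theorem 3.1:** *For this queue and any $u>0$, the following hold.*

*(i) If $p=2$, then $\mathsf P_0(\mathcal E_n)\ge e^{-C\sqrt n}$ for each $0<\epsilon<u$ and all large $n$, so $I(\epsilon)=0$. For $\epsilon>u$, $I(\epsilon)>0$.*

*(ii) If $p>2$, then as $\epsilon\downarrow0$,*
$$I(\epsilon)\sim\begin{cases}\Lambda\,u^{-1/(p-2)}\,\epsilon^{(p-1)/(p-2)},&2<p<3,\\[2pt]
\epsilon^2/(2\sigma^2+u/\Lambda),&p=3,\\[2pt]
\epsilon^2/(2\sigma^2),&p>3.\end{cases}$$

The experiments in [6] use $p=2$ and $u=1$. By (i), no exponential guarantee for errors smaller than 1 is possible there. This does not contradict [6, Theorem 3.1], because $J_2$ does not satisfy the geometric drift condition.

PROOF. The chain regenerates when $S_{k+1}\ge\Phi_k$. Thus $\varrho$ is the law of $A_1$, and $a(0)=1$. During a tour the chain is a random walk with steps $A_k-S_k$. If $\vartheta_*>0$ is the minimizer defining $\Lambda$, Chernoff's inequality gives
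$$\mathsf P_x\{T>k\}\le e^{\vartheta_*x-\Lambda k}.\tag{10}$$
Since the steps are bounded, $Y$ and $\pi$ have all moments, and so $\pi(\mathcal D)=0$. The function $\mathcal D$ is locally bounded, and $\mathcal D(x)=x^{p-1}+O(x^{p-2})$ as $x\to\infty$. Also $\mathbb P\{T=1\}>0$, and $Y$ is unbounded. Hence (A1)–(A3) hold and $0<\sigma^2<\infty$.

*Part (i).* Here $F-\mathcal D$ is bounded. Let $\epsilon<\epsilon'<u$. Condition on $A_i>S_i$ for all $i\le k$, an event of probability at least $e^{-Ck}$. By the law of large numbers, the queue rises linearly for $k$ steps and then falls with slope $\mu-\alpha$ until it regenerates. With conditional probability tending to one, this takes $O(k)$ steps and encloses an area $(c_0+o(1))k^2$, for a constant $c_0>0$.

Take $k=\lfloor\sqrt{n\epsilon'/c_0}\rfloor$. This stretch then contributes $n\epsilon'+o(n)$ to the sums of both $\widetilde F$ and $\mathcal D$. The remaining steps contribute $o(n)$ in probability, and they end in $B$ with probability tending to $\pi(B)$. This proves the lower bound. The role of a single large excursion is familiar from the unscreened problem [2].

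For $\epsilon>u$, take $\xi=\theta[\widetilde F-\mathcal D-(\epsilon-u)/2]$. This function is bounded and has negative mean, so by (10) it satisfies the hypothesis of Lemma 2.3 for small $\theta$. On $\mathcal E_n$ we have $\Gamma_n(\xi)\ge\theta(\epsilon-u)/2$, and so $I(\epsilon)>0$.

*Part (ii): upper bound on $G$.* Let $q=(p-1)/(p-2)$, so that $q'=p-1$, and keep the notation $r=t^qw$ even if $q<2$. For $\zeta>0$, Hölder's inequality shows that on $\{Y\ge y,\ W\le w\}$,
$$y\le T^{1/q}\Big(\sum_{i<T}\Phi_i^{p-1}\Big)^{1/q'}\le T^{1/q}\big((1+\zeta)w+C_\zeta T\big)^{1/q'}.$$
So either $C_\zeta T>\zeta w$ or $T\ge(1+2\zeta)^{1-q}r$. Since $r=o(w)$ as $t\to0$, we conclude that $T\ge(1-o(1))r$.

In the limit defining $s_{\max\{q,2\}}$, we have $r\to\infty$ and eventually $w\le y^2$. On our event $y\le CT^2$, and hence $w\le CT^4$. By (10),
$$w\,G(y,w)\le C\,\mathbb E\big[T^4;\ T\ge(1-o(1))r\big]\le e^{-(\Lambda-o(1))r}.$$
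For $p\le3$ this gives $s_q\ge\Lambda$. For $p>3$ we have $q<2$, so $r/(t^2w)\to\infty$ and $s_2=\infty$.

*Part (ii): lower bound on $G$.* Let $2<p\le3$ and fix $\zeta\in(0,1)$. Tilting the steps by $\vartheta_*$ gives a nondegenerate walk with mean zero. By Donsker's theorem, from any point of $[-M,M]$ this walk stays in $[-2M,2M]$ for $M^2$ steps and ends in $[-M,M]$, with probability bounded below uniformly in large integers $M$. Iterate this and undo the tilt. For $M$ large enough, the original walk then stays within $2M$ of its starting point for $k$ steps with probability at least $C^{-1}e^{-(\Lambda+\zeta)k}$, for every $k$.

Now let a tour climb to a high level $z$, stay within $2M$ of the point it reached for $k$ steps, and then end. Require the climb and the descent each to take at most a number of steps depending only on $z$. This has probability at least $C_z^{-1}e^{-(\Lambda+\zeta)k}$. For large $z$, and then all large $k$, such a tour satisfies
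$$Y\ge y:=(1-\zeta)zk,\qquad W\le w:=(1+\zeta)z^{p-1}k.$$
The ratio $t=y/w$ does not depend on $k$, and takes all small values as $z$ varies. Also $r=(1-\zeta)^q(1+\zeta)^{1-q}k$. Letting $\zeta\downarrow0$ gives $\bar s_q\le\Lambda$.

Thus $s_q=\bar s_q=\Lambda$ for $2<p\le3$, and $s_2=\infty$ for $p>3$. Theorem 2.1 gives all three cases. $\square$

### B. Guarantees from a Drift Condition

We return to a general chain satisfying (A1). Let $V:\mathsf X\to[1,\infty)$ have small sublevel sets, and suppose that $\mathcal D=V-PV$ is bounded below with $\pi(\mathcal D)=0$. Suppose also that, for constants $0\le\beta<\gamma\le1$, $0<\delta<1$ and $\ell>0$,
$$\liminf_{V\to\infty}\frac{\mathcal D}{V^\gamma}\ge\delta,\qquad
\sup_{\mathsf X}\frac{|F|}{V^\beta}<\infty,\qquad
\limsup_{V\to\infty}\frac{\widetilde F}{V^\beta}\le\ell.\tag{11}$$
The two limit conditions are vacuous if $V$ is bounded. The setting of [6, Theorem 3.1] corresponds to $\gamma=1$ and $\beta=1/2$, while $\gamma<1$ is the polynomial drift of Jarner and Roberts [5]. Put
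$$\delta_*=\delta\quad\text{if }\gamma<1,\qquad\delta_*=-\log(1-\delta)\quad\text{if }\gamma=1.$$

**Theorem 3.2:** *Under these assumptions, let $V$ be bounded on $B$ and let $\pi(B)>0$. For $\pi$-almost every $x$, as $\epsilon\downarrow0$:*

*(i) If $\gamma-\beta>1/2$, then $I(\epsilon)\sim\epsilon^2/2\sigma^2$.*

*(ii) If $\gamma-\beta=1/2$, then*
$$I(\epsilon)\ge(1-o(1))\,\frac{\epsilon^2}{2\sigma^2+u\ell^2/(\delta\delta_*)}.$$

*(iii) If $\gamma-\beta=1/q$ with $q>2$, then*
$$I(\epsilon)\ge(1-o(1))\,\delta_*\Big(\frac\delta u\Big)^{q-1}\Big(\frac\epsilon\ell\Big)^q.$$

PROOF. Suppose $\gamma-\beta=1/q$ with $q\ge2$. We verify the hypotheses of Theorem 2.1 and show that
$$s_q\ge\delta_*\delta^{q-1}/\ell^q.\tag{12}$$
This gives (ii) and (iii). For (i), increase $\beta$ to $\gamma-1/2$; then $\ell$ can be taken arbitrarily small, so $s_2=\infty$.

By changing $\delta$ and $\ell$ arbitrarily little, we may assume that $\mathcal D\ge\delta V^\gamma$ and $\widetilde F\le\ell V^\beta$ outside a sublevel set $\mathsf X_0$ of $V$. Then (A2) holds. Write $\ell'=\sup|\widetilde F|/V^\beta$.

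*Step 1: Moments.* Let $\check P=P-a\otimes\varrho$ be the kernel killed at regeneration. Let $\chi(x)$ be the expected number of visits to $\mathsf X_0$ before $T$. It is bounded by Lemma 2.2, and $\chi-\check P\chi=\mathbb I_{\mathsf X_0}$. For a large constant $C_0$, put
$$V_1=V^{1/q'}+C_0\chi,\qquad V_2=V+C_0\chi.$$
Using the concavity of $v\mapsto v^{1/q'}$, as in [5], we have everywhere
$$V_1-\check PV_1\ge\frac\delta{q'}V^\beta,\qquad V_2-\check PV_2\ge\max\{\delta V^\gamma,|\mathcal D|\}.\tag{13}$$
The second inequality gives $\mathsf E_xW\le CV(x)$, and hence (A3). Also $\varrho(V)<\infty$, since $a(x)\varrho(V)\le PV(x)$.

Let $\Sigma_k=\sum_{k\le i<T}V^\beta(\Phi_i)$. By (13), $\mathsf E_x\Sigma_0\le CV^{1/q'}(x)$. Since $q'-1\le1$, the Markov property and Jensen's inequality give
$$\mathbb E\Sigma_0^{q'}\le q'\,\mathbb E\sum_{k<T}V^\beta(\Phi_k)\Sigma_k^{q'-1}\le C\,\mathbb E\sum_{k<T}V^\gamma(\Phi_k)<\infty.\tag{14}$$
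In particular $\mathbb E|Y|^{q'}<\infty$.

*Step 2: A supermartingale.* Fix $c$ such that $M:=L(c)\ell^q/\delta^{q-1}<\delta_*$. For a constant $N$ to be chosen, put
$$\xi=\theta\widetilde F-c\eta(1+|\mathcal D|),\qquad U=1+N^{1/q'}\theta V_1+N\eta V_2,\qquad v=N\eta V.$$
At the end of the tour we give $V_2$ the value $0$ and $U$ the value $1$. The one-step expectation of $U$ is then $U^+=1+\check P(U-1)$. For small $\theta$ we have $U\le2+v^{1/q'}+v$, and (13) gives
$$\frac{U^+}U\le1-\delta V^{\gamma-1}\psi(v),\qquad\psi(v):=\frac{v^{1/q'}/q'+v}{2+v^{1/q'}+v}.$$
On the other hand, $\xi\le\ell'V^{\gamma-1}(v/N)^{1/q'}$ everywhere, and (5) gives $\xi\le MV^{\gamma-1}$ outside $\mathsf X_0$.

Since $\psi(v)\to1$ and $M<\delta_*$, there is a $v_1$, independent of $N$ and $\theta$, such that
$$-\log\big(1-\delta V^{\gamma-1}\psi(v)\big)\ge MV^{\gamma-1}\qquad\text{for }v>v_1.$$
Choose $N$ so large that $\ell'(v/N)^{1/q'}\le\delta\psi(v)$ for $v\le v_1$. For small $\theta$ we have $v\le v_1$ on $\mathsf X_0$. In both ranges of $v$ it follows that
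$$e^\xi U^+\le U\qquad\text{and}\qquad\xi\le\delta_*.$$
Consequently $\mathsf E_x\exp\sum_{i<T}\xi(\Phi_i)\le U(x)$ for every $x$.

*Step 3: The tail of a tour.* Let $\nu$ be the first $k\le T$ with $\sum_{i<k}\xi(\Phi_i)\ge1$, and let $\nu=\infty$ if there is none. By (14),
$$\mathbb P\{\nu<\infty\}\le\mathbb P\{\theta\ell'\Sigma_0\ge1\}\le C\eta.$$
By (13) and optional stopping, $\mathbb E[V_2(\Phi_\nu);\nu<\infty]\le\varrho(V_2)$. Also $U\le C(1+\eta V_2)$. Applying Step 2 from time $\nu$ onward gives, for $z\ge1$,
$$\mathbb P\{\theta Y-c\eta W\ge z\}\le e^{1+\delta_*-z}\,\mathbb E[U(\Phi_\nu);\nu<\infty]\le C\eta e^{-z}.$$

Given $(y,w)$, let $\theta$ be the maximizer in (5), and let $z=L(c)r$. Then $\theta\to0$ as $t\to0$, and $\eta w$ is a constant multiple of $r$. So $wG(y,w)\le Cre^{-L(c)r}$, and $s_q\ge L(c)$. Letting $M\uparrow\delta_*$ proves (12). $\square$

### C. Chains Attaining the Bounds

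Fix $\beta,\gamma,\delta,\ell$ as above. On $\mathsf X=[1,\infty)$, let $\varrho(dx)=e^{1-x}dx$ and $a(x)=\delta x^{\gamma-1}$. From $x$, the chain draws a new state from $\varrho$ with probability $a(x)$, and otherwise stays at $x$. It is reversible, with $\pi(dx)\propto\varrho(dx)/a(x)$.

Take $V(x)=x$, so that $\mathcal D(x)=\delta x^{\gamma-1}(x-2)$. Let $F$ be any continuous function with $\pi(F)=0$ and $F(x)\sim\ell x^\beta$ as $x\to\infty$. Let $B$ be bounded with $\pi(B)>0$. All the assumptions of Theorem 3.2 hold.

**Proposition 3.3:** *For this chain, the bounds in parts (ii) and (iii) of Theorem 3.2 are asymptotic equalities.*

PROOF. A tour consists of one state held for a geometric time. Let $f(z)$ be the minimum of $F$ on $[z,z+1]$, and let $d(z)$ be the maximum of $1+|\mathcal D|$ there. For large $z$, tours of length $k$ in this interval show that
$$G\big(kf(z),kd(z)\big)\ge C_z^{-1}(1-a(z))^k.$$
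The ratio $t=f(z)/d(z)$ is continuous, eventually positive, and tends to zero as $z\to\infty$. Hence it takes all small values, and
$$\bar s_q\le\lim_{z\to\infty}\frac{-\log(1-a(z))\;d(z)^{q-1}}{f(z)^q}=\frac{\delta_*\delta^{q-1}}{\ell^q}.$$
Together with (12), this shows that both $s_q$ and $\bar s_q$ equal the right side. Theorem 2.1 completes the proof. $\square$

*Remarks.*

1) For $\gamma=1$ and $\beta=1/2$, the example is a reversible Doeblin chain satisfying the hypotheses of [6, Theorem 3.1], and
$$I(\epsilon)\sim\epsilon^2\Big[2\sigma^2+\frac{u\,\ell^2}{\delta\log(1/(1-\delta))}\Big]^{-1}.$$
So no improvement of that theorem can exceed this expression on these chains. Theorem 3.2 shows that, given a one-step minorization, the same expression is always guaranteed to leading order.

2) For $\gamma=1$ and $1/2<\beta<1$, the example has an exponent of order $\epsilon^{1/(1-\beta)}$. Among powers of $V$, the condition $F^2=O(V)$ is therefore the exact threshold for a guaranteed quadratic exponent. The power $\epsilon^4$ obtained in [6] is the true worst case at $\beta=3/4$.
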